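\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Price of Decentralized Output Feedback in Time-Invariant Irregular LQ Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang studied the separation principle for irregular linear quadratic (LQ) control with one controller that sees every measurement. We ask what is lost when inputs and sensors are divided among stations that have no communication links. The plant is time-invariant, the horizon is finite, the disturbances are Gaussian, and the sensor noises are independent and nondegenerate. The weights are positive semi-definite, and the stations may use nonlinear laws. A subspace recursion assigns an order to each cut of the set of stations. Suppose that the largest order $p$ is finite, and replace the control weight $R$ by $R+\varepsilon I$. We prove that the decentralized optimal cost then exceeds the centralized one by $O(\varepsilon^{1/(2p+2)}\log(1/\varepsilon))$. The exponent is exact if, across some cut of order $p$, the limiting centralized gain feeds an innovation directly into a penalized input. Under the cost and the solvability condition of Xu and Zhang, with $R$ block diagonal, linear controllers remove the logarithm. Finally, without any of these additional conditions, we give a necessary and sufficient condition for the two optimal costs to agree at $\varepsilon=0$.
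\end{abstract}

\section{Introduction}

A singular control weight is usually regarded as an obstacle in LQ control. Optimal controls may be impulsive \cite{WKS}, and they may exist without being generated by the usual Riccati feedback \cite{SLY}. Zhang and Xu \cite{ZX} treated this irregular case by a two-layer optimization, in which penalized and unpenalized inputs are designed in turn. In \cite{XZ} they considered noisy output feedback. They modified the terminal cost in order to obtain solvability and a separation principle for a single controller.

When several controllers see different measurements, separation fails in general, and optimal laws can be nonlinear \cite{Wit}. The standard tractable cases are the partially nested and the quadratically invariant ones \cite{HC,RL,LL}. Outside them, constant-factor approximations are known for certain scalar problems \cite{PS}. The centralized cost is known to be reachable when the stations have substitutable actions \cite{AN}, or when the centralized regulator happens to be decentralized \cite{MCJ}.

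It is an old idea that controllers can communicate through their actions. Bismut \cite{Bis} and Sandell and Athans \cite{SA} encoded data in control values that the other controllers see without noise. Kobayashi, Hanafusa and Yoshikawa \cite{KHY} used signaling to obtain decentralized controllability of deterministic systems. Chen and G\"und\"uz \cite{CG1,CG2} studied the plant as a channel in discrete-time LQG control, and noted in \cite{CG1} that a cost-free input direction can give it infinite capacity. To our knowledge, it has not been determined when signaling through noisy sensors recovers the centralized cost of a general irregular problem, or at what rate.

The following example shows what is involved. Two masses are driven by independent noises, and only their positions are penalized:
\begin{equation}\label{ex}
d\dot\xi_i=u_i\,dt+dw_i\quad(i=1,2),\qquad J=E\int_0^T(\xi_1^2+\xi_2^2)\,dt .
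\end{equation}
Both start at rest at the origin. Station $i$ chooses $u_i$, but it observes only the \emph{other} mass, in white noise. We shall see that decentralization costs nothing if the sensors measure velocities, and costs a positive amount if they measure positions. In both cases every nonzero input affects the penalized output, and the pattern of influence between the stations is the same. What matters is whether a fast signal appears in a sensor after fewer integrations than it appears in the cost.

Let $g(\varepsilon)$ be the difference between the decentralized and centralized optimal costs for the weight $R+\varepsilon I$. For the time-invariant Gaussian model of Section II we define, by linear algebra, an order $p\in\{1,\dots,n,\infty\}$, where $n$ is the state dimension. We prove the following results.
\begin{enumerate}
\item If $p<\infty$, then $g(\varepsilon)=O(\varepsilon^{1/(2p+2)}\log(1/\varepsilon))$. If also the coupling condition \eqref{active} holds across a cut of order $p$, then no controller, linear or nonlinear, improves the exponent (Theorem \ref{rate}).
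\item Under the cost and the solvability condition of \cite{XZ}, with $R$ block diagonal and $p<\infty$, linear controllers achieve $O(\varepsilon^{1/(2p+2)})$ (Theorem \ref{linear}).
\item For all positive semi-definite weights and every $p$, $g(0)=0$ if and only if certain deterministic least-squares residuals vanish. Linear controllers then approach the centralized cost (Theorem \ref{criterion}).
\end{enumerate}

Section II states the problem. Section III describes the signals that can cross a cut. Section IV contains the theorems, and Section V concludes.

We write $M'$ and $M^\dagger$ for the transpose and the Moore--Penrose inverse, and $\|\cdot\|$ for Hilbert space norms, with $L^2(0,T)$ understood for functions of time. Matrices and kernels carry the Hilbert--Schmidt norm. The letters $c,c_1,c_2$ denote positive constants that depend only on the data of the problem, and $c$ may change from line to line.

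\section{Problem Formulation}

There are $N\ge2$ stations. Station $i$ chooses the block $u_i$ of $u\in R^m$ and observes the block $y_i$ of $y\in R^r$, where
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+D\,dw,\qquad dy_i=C_ix\,dt+dv_i,\qquad y_i(0)=0 .
\end{equation}
All matrices are constant. The Gaussian initial state $x_0\in R^n$ and the standard Brownian motions $w,v_1,\dots,v_N$ are independent, and they generate the filtration $\mathcal F_t$. Sensor noises $G_i\,dv_i$ with $G_i$ constant and invertible reduce to \eqref{sys} by scaling. For $\varepsilon\ge0$ put $R_\varepsilon=R+\varepsilon I$ and
\[
J_\varepsilon(u)=E\int_0^T(x'Qx+u'R_\varepsilon u)\,dt+E[x'(T)Hx(T)]+[Ex(T)]'\bar H[Ex(T)],
\]
where $Q,R,H,\bar H\ge0$. The classical cost has $\bar H=0$, and the cost of \cite{XZ} has $H=0$.

Let $x^0,y^0$ be the state and output for $u=0$. A \emph{centralized} control is a square-integrable process that is progressively measurable for the filtration $\mathcal Y^0_t$ of $y^0$. This is the usual way to avoid a circular definition; see \cite{GL}. The control is \emph{decentralized} if, in addition, each $u_i$ is progressively measurable for the filtration of the actual measurement $y_i$. This covers Lipschitz laws and arbitrary square-integrable sampled-data laws. A decentralized control is \emph{linear} if $u_i(t)=\bar u_i(t)+\int_0^tk_i(t,s)\,dy_i(s)$ with deterministic $\bar u_i,k_i\in L^2$. Denote the infima of $J_\varepsilon$ over the three classes by $V^c_\varepsilon\le V^d_\varepsilon\le V^{lin}_\varepsilon$.

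\textbf{Problem (Price of Decentralization):} Determine the behavior, at and near $\varepsilon=0$, of
\[
g(\varepsilon)=V^d_\varepsilon-V^c_\varepsilon,\qquad g^{lin}(\varepsilon)=V^{lin}_\varepsilon-V^c_\varepsilon .
\]

Each infimum decreases to its value at $0$ as $\varepsilon\downarrow0$, so $g(\varepsilon)\to g(0)$. The cost splits into a deterministic cost of $Eu$ and a cost of $u-Eu$. Deterministic shifts of $u$ and $x_0$ change none of the filtrations, so the first part has the same infimum in all three classes. Hence $g$ and $g^{lin}$ do not depend on $Ex_0$ or $\bar H$. \emph{From now on we take $Ex_0=0$ and $\bar H=0$.}

Let $x^u(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$ and define
\[
Zu=(Q^{1/2}x^u,R^{1/2}u),\qquad \Gamma u=(Zu,H^{1/2}x^u(T)),\qquad \|u\|_\varepsilon^2=\|\Gamma u\|^2+\varepsilon\|u\|^2 .
\]
Thus $\Gamma$ takes values in $\mathcal H=L^2(0,T;R^{n+m})\times R^n$. Since $v$ is independent of $x^0$, every deterministic kernel $k$ and every process $b$ satisfy
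\begin{equation}\label{iso}
\|k\|^2\le E\Big\|\int_0^Tk\,dy^0\Big\|^2,\qquad
E\Big\|\int_0^Tk\,(dy^0+b\,dt)\Big\|^2\le c\|k\|^2(1+E\|b\|^2).
\end{equation}

We recall the standard LQG solution for $\varepsilon>0$. The estimate $\hat x^0(t)=E[x^0(t)|\mathcal Y^0_t]$ satisfies $d\hat x^0=A\hat x^0dt+L\,d\nu$, where $L$ is the Kalman gain and $d\nu=dy^0-C\hat x^0dt$. Let
\begin{equation}\label{ric}
\dot P_\varepsilon+A'P_\varepsilon+P_\varepsilon A+Q=K_\varepsilon'R_\varepsilon K_\varepsilon,\qquad
K_\varepsilon=-R_\varepsilon^{-1}B'P_\varepsilon,\qquad P_\varepsilon(T)=H .
\end{equation}
The optimal centralized control solves $u^\varepsilon=K_\varepsilon(\hat x^0+x^{u^\varepsilon})$, and every centralized $u$ satisfies
\begin{equation}\label{square}
J_\varepsilon(u)-V^c_\varepsilon=E\|u-u^\varepsilon\|_\varepsilon^2
=E\big\|R_\varepsilon^{1/2}[u-K_\varepsilon(\hat x^0+x^u)]\big\|^2 .
\end{equation}
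The matrices $P_\varepsilon(t)\ge0$ are bounded by the cost matrix of the zero control. As $\varepsilon\downarrow0$ they decrease to a limit $P_0(t)$.

The gain $K_\varepsilon$ may blow up. Nevertheless, its sensitivity to estimation errors stays bounded.

\begin{lemma}\label{robust}
Let $\varepsilon>0$, let $\check x$ be $\mathcal Y^0_t$-progressive with bounded paths, and let $\check u$ solve $\check u=K_\varepsilon(\check x+x^{\check u})$. Then, with $c$ independent of $\varepsilon$,
\[
\|\check u\|_\varepsilon^2\le c\sup_t|\check x(t)|^2,\qquad
E\|\check u-u^\varepsilon\|_\varepsilon^2\le c\sup_tE|\check x(t)-\hat x^0(t)|^2 .
\]
\end{lemma}
\begin{proof}
Integrating the trace of \eqref{ric} gives $\|R_\varepsilon^{1/2}K_\varepsilon\|^2\le c$. The deterministic completion of squares gives $\|\check u\|_\varepsilon=\|R_\varepsilon^{1/2}K_\varepsilon\check x\|$, which proves the first bound. The second follows from \eqref{square}.
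\end{proof}

\section{Preliminaries on Signaling Through the Plant}

A \emph{cut} is a nonempty proper subset $S$ of the stations. The symbols $y_S,v_S,C_S,L_S$ collect the blocks belonging to the sensors in $S$. We write $u_S$ for $u$ with its blocks outside $S$ set to zero. For any set $S$ of stations define
\[
\mathcal N_S=\{u\in\ker R:u=u_S\},\qquad \mathcal A_S^0=\{0\},\qquad
\mathcal A_S^{k+1}=\ker Q\cap(A\mathcal A_S^k+B\mathcal N_S).
\]
This is Willems' recursion for almost controllability subspaces \cite{Wil}, applied to the unpenalized inputs of $S$. The subspaces increase with $k$ and with $S$, and they are constant for $k\ge n$. The \emph{order} of a cut and the order of the system are
\[
p(S)=\min\{k:C_{S^c}\mathcal A_S^k\ne\{0\}\}\in\{1,\dots,n,\infty\},\qquad p=\max_Sp(S).
\]

There is no need to enumerate the cuts. Fix $k$, start from $S=\{i\}$, and keep adding a station $j\notin S$ with $C_j\mathcal A_S^k\ne\{0\}$ for as long as one exists. We call this \emph{spreading from $i$ at order $k$}. By monotonicity it never leaves a cut of order greater than $k$ that contains $i$. It stops only at such a cut or at the full set. Thus $p\le k$ if and only if spreading from each $i$ reaches all stations. Let $S_i$ be the set reached from $i$ at order $n$. Then
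\begin{equation}\label{trans}
S_i\text{ is the full set or }p(S_i)=\infty,\qquad\text{and}\qquad j\in S_i\ \Rightarrow\ S_j\subseteq S_i .
\end{equation}

The next lemma constructs a short signal that is visible to a given sensor and leaves the plant at rest.

\begin{lemma}\label{pulse}
Suppose that $C_j\mathcal A_S^k\ne\{0\}$. For every small $\tau>0$ there is a smooth $\mathcal N_S$-valued input $\chi$, called a pulse, such that $\chi$ and $x^\chi$ are supported in $(0,\tau)$ and
\[
\int x^\chi dt=0,\qquad \|C_jx^\chi\|=1,\qquad \|\Gamma\chi\|\le c\tau,\qquad \|\chi\|\le c\tau^{-k}.
\]
\end{lemma}
\begin{proof}
Choose $\xi_0\in\mathcal A_S^k$ with $C_j\xi_0\ne0$. For $l=1,\dots,k$ write $\xi_{l-1}=A\xi_l+Bb_l$ with $\xi_l\in\mathcal A_S^{k-l}$ and $b_l\in\mathcal N_S$. For $b(\lambda)=\sum_{l=1}^kb_l\lambda^l$ we get
\[
\xi(\lambda):=(\lambda I-A)^{-1}Bb(\lambda)=\sum_{l=0}^{k-1}\xi_l\lambda^l+(\lambda I-A)^{-1}A\xi_0 .
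\]
Hence $Q^{1/2}\xi$ is strictly proper and $C_j\xi$ is not. Put $a(\lambda)=\lambda\det(\lambda I-A)$. Then $a\xi$ is a polynomial divisible by $\lambda$, and
\[
\deg(aC_j\xi)\ge n+1,\qquad \deg(aQ^{1/2}\xi)\le n,\qquad \deg(ab)\le n+1+k .
\]
Fix a nonzero $f\in C_c^\infty(0,1)$ and let $f_\tau(t)=\tau^{-1/2}f(t/\tau)$. The input $(ab)(d/dt)f_\tau$ produces the state $(a\xi)(d/dt)f_\tau$, which has integral zero. For a polynomial vector $\pi\ne0$, the norm $\|\pi(d/dt)f_\tau\|$ has exact order $\tau^{-\deg\pi}$ as $\tau\downarrow0$. Normalizing the input completes the proof.
\end{proof}

By time invariance, a pulse can be placed in any interval of length $\tau$. The following factorization shows that the order cannot be improved. Let $\mathcal I$ denote integration from $0$.

\begin{lemma}\label{factor}
For each cut $S$ there are bounded causal operators $X,Y$ on $L^2$ such that
\[
C_{S^c}x^u=XZu+\mathcal I^{p(S)}Yu\qquad\text{whenever }u=u_S .
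\]
The last term is absent if $p(S)=\infty$.
\end{lemma}
\begin{proof}
Let $k=p(S)$. Let $F(\lambda)$ and $M(\lambda)$ be the transfer matrices from the inputs of $S$ to $C_{S^c}x^u$ and to $(Zu,\mathcal I^ku)$. For $k=\infty$ omit $\mathcal I^ku$.

Suppose that $b(\lambda)$ is rational and $Mb$ is strictly proper. Expand $b=\sum b_l\lambda^l$ and $(\lambda I-A)^{-1}Bb=\sum\xi_l\lambda^l$ at infinity. Then $\xi_{l-1}=A\xi_l+Bb_l$, and for $l\ge0$ we have $Q\xi_l=0$ and $b_l\in\mathcal N_S$. If $k<\infty$, then $\deg b\le k-1$, so $\xi_l=0$ for $l\ge k-1$. Downward induction gives $\xi_l\in\mathcal A_S^{k-1}$ for all $l\ge0$. If $k=\infty$, it gives $\xi_l\in\mathcal A_S^n$. In both cases $C_{S^c}\xi_l=0$ for $l\ge0$, so $Fb$ is strictly proper.

The proper rational functions form a principal ideal domain. Over it $M$ has a Smith form $U_1\Theta U_2$, where $U_1,U_2$ are proper with proper inverses and the diagonal entries of $\Theta$ are $\lambda^{-n_l}$ or $0$. Let $f_l$ be column $l$ of $FU_2^{-1}$. Apply the preceding paragraph to powers of $\lambda$ times column $l$ of $U_2^{-1}$. It shows that $\lambda^{n_l}f_l$ is proper if column $l$ of $\Theta$ is nonzero, and that $f_l=0$ otherwise. Thus $F=[X\ \ Y]M$ with $X,Y$ proper. Proper transfer matrices define bounded causal operators on a finite interval.
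\end{proof}

For the lower bounds we use two classical facts. First, let $d\eta=b\,dt+dv$, where $v$ is a Brownian motion of a filtration to which $b$ is adapted, $\eta$ starts at zero, and $E\|b\|^2<\infty$. Then the relative entropy of the law of $\eta$ with respect to Wiener measure is
\begin{equation}\label{entropy}
\tfrac12E\int\big|E[b(t)\,|\,\eta(s),s\le t]\big|^2dt .
\end{equation}
This is the expectation of the log-likelihood ratio in \cite[Ch.~7]{LS}. Second, if $\theta$ is scalar Gaussian, then $E|\xi-\theta|^2\ge\operatorname{Var}(\theta)\exp(-2I(\theta;\xi))$ for every random variable $\xi$, where $I$ is mutual information \cite[Ch.~10]{CT}. The next lemma combines them in the manner of Kadota, Zakai and Ziv \cite{KZZ}.

\begin{lemma}\label{info}
Fix a decentralized control, a cut $S$ and an interval $[a,b]\subseteq[0,T]$. For $t\in[a,b]$ let $\mathcal G_t$ be generated by $\mathcal F_a$, the whole path of $w$, and $y_{S^c}$ up to time $t$. Suppose that $C_{S^c}x=\alpha+\beta$ on $[a,b]$, where $\alpha$ is $\mathcal G_t$-adapted. Then, for every deterministic $f$ and every $\mathcal G_b$-measurable $\xi$,
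\[
E\Big|\xi-\int_a^bf'dv_S\Big|^2\ge\exp\Big(-E\int_a^b|\beta|^2dt\Big)\int_a^b|f|^2dt .
\]
\end{lemma}
\begin{proof}
Put $\theta=\int_a^bf'dv_S$. The process $v_{S^c}$ remains a Brownian motion when the whole paths of $w$ and $v_S$ are added to $\mathcal F_t$. We may therefore apply \eqref{entropy} to the increments of $y_{S^c}$ on $[a,b]$, conditionally on $(\mathcal G_a,\theta)$ and conditionally on $\mathcal G_a$. The difference of the two mean relative entropies is the conditional mutual information between $\theta$ and these increments. It is at most
\[
\tfrac12E\int_a^b\big|C_{S^c}x-E[C_{S^c}x|\mathcal G_t]\big|^2dt\le\tfrac12E\int_a^b|\beta|^2dt .
\]
Since $\theta$ is independent of $\mathcal G_a$, the same bound holds for $I(\theta;\xi)$. The Gaussian bound above now gives the result.
\end{proof}

\section{Solution to the Decentralized Problem}

\subsection{The rate}

Call a cut $S$ \emph{active} if there is a vector $\gamma\in\operatorname{Range}(R)$ with $\gamma_S=0$ such that
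\begin{equation}\label{active}
\int_0^T|\gamma'R^\dagger B'P_0(t)L_S(t)|^2dt>0 .
\end{equation}
Here $-R^\dagger B'P_0$ is the limiting gain of the penalized inputs. So \eqref{active} says that an innovation observed inside $S$ enters directly into a penalized input applied outside $S$. Some coupling condition is needed for a lower bound, since $g\equiv0$ for independent subsystems with separate costs.

\begin{theorem}\label{rate}
Let $Q,R,H,\bar H\ge0$. The following hold for all small $\varepsilon>0$.

(a) If $p<\infty$, then $g(\varepsilon)\le c\,\varepsilon^{1/(2p+2)}\log(1/\varepsilon)$.

(b) If $S$ is an active cut, then $g(\varepsilon)\ge c^{-1}\varepsilon^{1/(2p(S)+2)}$, where $1/\infty=0$.

In particular, if a cut of order $p$ is active, then $g(0)=0$ if and only if $p<\infty$, and
\[
\lim_{\varepsilon\downarrow0}\frac{\log g(\varepsilon)}{\log\varepsilon}=\frac1{2p+2}.
\]
\end{theorem}

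\begin{proof}
``Upper bound.'' Put $h=T/\lceil T\varepsilon^{-1/(2p+2)}\rceil$ and $t_l=lh$. Let $M=\lceil c_*\sqrt{\log(1/\varepsilon)}\,\rceil$, with $c_*$ to be chosen.

\emph{Step 1: a control based on shared integers.} Let $Y_l$ be $y^0(t_l)$ rounded to the lattice $\sqrt h\,\mathbb Z^r$, and let $Y_{-1}=0$. Set $\check y(t)=Y_{l-1}$ on $[t_l,t_{l+1})$. Then $\sup_tE|\check y(t)-y^0(t)|^2\le ch$.

The Kalman filter has the form $\hat x^0(t)=\int_0^tk(t,s)\,dy^0(s)$ with $k$ continuously differentiable. Hence $\hat x^0=\mathcal Ly^0$, where
\begin{equation}\label{parts}
(\mathcal Ly)(t)=k(t,t)y(t)-\int_0^t\partial_sk(t,s)y(s)\,ds .
\end{equation}
Let $\check u=K_\varepsilon(\mathcal L\check y+x^{\check u})$. Lemma \ref{robust} gives
\begin{equation}\label{ideal}
E\|\check u-u^\varepsilon\|_\varepsilon^2\le ch,\qquad E\|\check u\|_\varepsilon^4\le c .
\end{equation}

\emph{Step 2: the protocol.} During $[t_l,t_{l+1}]$ the stations broadcast the $r$ integer components of $(Y_l-Y_{l-1})/\sqrt h$. Each station keeps its own copies of these integers, always clipped to $[-M,M]$. From them it computes its own copies of $\check y$, $\check u$ and $x^{\check u}$, and it applies its block of $\check u$. Station $i$ obtains its block of $Y_l$ by rounding $y_i(t_l)-\int_0^{t_l}C_ix^{\check u}dt$.

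Divide $[t_l,t_{l+1}]$ into $r(N-1)$ equal slots, $N-1$ for each integer. An integer $z$ originating at station $i$ follows the spreading from $i$ at order $p$. Consider the slot in which a set $S$ informs a station $j$, and let $\chi$ be the corresponding pulse of Lemma \ref{pulse}. Each member of $S$ adds its block of $Mz\chi$ to its input, using its own copy of $z$. With $\varphi=C_jx^\chi$, station $j$ rounds and clips the number
\[
M^{-1}\int\varphi'(dy_j-C_jx^{\check u}dt).
\]
Induction over the slots shows that this defines a decentralized control $u$.

\emph{Step 3: the cost.} Let $\Omega_0$ be the event that all the true integers lie in $[-M,M]$ and that $|\int\varphi'dy^0_j|<M/2$ in every slot. A complete pulse has $x^\chi=0$ outside its slot and $\int x^\chi dt=0$. It therefore affects neither the other slots nor the samples $y(t_l)$. By induction, all copies are correct on $\Omega_0$.

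The variables $\int\varphi'dy_j^0$ and $(y^0(t_l)-y^0(t_{l-1}))/\sqrt h$ are centered Gaussian with bounded variances. Consequently each true integer has $Ez^2\le c$, and
\[
\mathbb P(\Omega_0^c)\le ch^{-1}\exp(-M^2/c).
\]
On $\Omega_0$, the difference $u-\check u$ is a sum of at most $c/h$ terms $Mz\chi$. They are orthogonal for $\|\cdot\|_\varepsilon$, so
\[
E\big[1_{\Omega_0}\|u-\check u\|_\varepsilon^2\big]\le cM^2h^{-1}(h^2+\varepsilon h^{-2p})\le cM^2h .
\]
On every sample path, each copy of $\check y$ is bounded by $cM/\sqrt h$. The first bound in Lemma \ref{robust} then gives
\[
\|u\|_\varepsilon^2\le c\|u\|^2\le c\big(M^2/(\varepsilon h)+M^4h^{-2p-1}\big)\le cM^4\varepsilon^{-2}.
\]
By \eqref{ideal}, the contribution of $\Omega_0^c$ is at most $cM^4\varepsilon^{-2}\mathbb P(\Omega_0^c)+c\,\mathbb P(\Omega_0^c)^{1/2}$. This is $O(\varepsilon)$ when $c_*$ is large. Now (a) follows from \eqref{square} and \eqref{ideal}.

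``Lower bound.'' Let $u$ be any decentralized control, $\delta=J_\varepsilon(u)-V_\varepsilon^c$ and $k=p(S)$. Let $h>0$ be a small parameter. If $k=\infty$, omit all terms containing $\mathcal I^k$ or $h^{2k}$.

\emph{Step 1: the signal that must be tracked.} Put $\rho=\gamma'u^\varepsilon$. Since $\gamma\in\operatorname{Range}(R)$, \eqref{square} implies
\begin{equation}\label{track}
E\|\gamma'u-\rho\|^2\le c\delta .
\end{equation}
Let $\hat x=\hat x^0+x^{u^\varepsilon}$ and $q=P_\varepsilon\hat x$. By \eqref{ric},
\[
dq=-(A'q+Q\hat x)\,dt+P_\varepsilon L\,d\nu,\qquad q(0)=0 .
\]
We have $E\|Q^{1/2}\hat x\|^2\le V_\varepsilon^c\le J_0(0)$, so $E\|q\|^2\le c$. Also $\rho=-\gamma'R_\varepsilon^{-1}B'q$ and $R_\varepsilon^{-1}\gamma\to R^\dagger\gamma$. Since $d\nu=C(x^0-\hat x^0)dt+dv$, it follows that
\[
d\rho=\mu\,dt+f'dv,\qquad f'=-\gamma'R_\varepsilon^{-1}B'P_\varepsilon L,\qquad E\|\mu\|^2+\sup_t|f(t)|\le c .
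\]
By \eqref{active} and dominated convergence, $\int_h^{T-h}|f_S|^2dt\ge c^{-1}$ for all small $\varepsilon$ and $h$.

\emph{Step 2: the information that crosses the cut.} Apply Lemma \ref{robust} with $\check x(t)=\hat x^0((t-h)^+)$, and call the resulting control $u^h$. Then $\tilde u=u-u^h$ satisfies $E\|\tilde u\|_\varepsilon^2\le c(\delta+h)$. By Lemma \ref{factor},
\[
C_{S^c}x=\Big[C_{S^c}\big(x^0+x^{u^h}+x^{\tilde u_{S^c}}\big)-XZ\tilde u_{S^c}\Big]+XZ\tilde u+\mathcal I^kY\tilde u_S .
\]
Fix $t\in[h,T]$ and use the filtration of Lemma \ref{info} for $[a,b]=[t-h,t]$. Up to time $t$, the control $u^h$ is $\mathcal F_a$-measurable. Hence the bracket is adapted to this filtration. So are the contributions of $Z\tilde u$ and $\tilde u_S$ from times before $a$. We can thus write $C_{S^c}x=\alpha+\beta$ on $[a,b]$, with $\alpha$ adapted and
\[
\beta=X1_{(a,b]}Z\tilde u+\mathcal I^kY1_{(a,b]}\tilde u_S .
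\]
Put $\iota_t=E\int_{t-h}^t|\beta|^2ds$. Then $\iota_t\le cE\int_{t-h}^t(|Z\tilde u|^2+h^{2k}|\tilde u|^2)\,ds$, and therefore
\begin{equation}\label{budget}
\int_h^T\iota_t\,dt\le ch(1+h^{2k}/\varepsilon)(\delta+h).
\end{equation}

\emph{Step 3: comparison.} Substitute $dv_{S^c}=dy_{S^c}-(\alpha+\beta)ds$ in the increment of $\rho$ over $[t-h,t]$. This gives
\[
\gamma'u(t)-\rho(t)=\xi_t-\int_{t-h}^tf_S'dv_S-\int_{t-h}^t(\mu-f_{S^c}'\beta)\,ds,
\]
where $\xi_t=\gamma'u(t)-\rho(t-h)-\int_{t-h}^tf_{S^c}'(dy_{S^c}-\alpha\,ds)$. Because $\gamma_S=0$, the variable $\xi_t$ is $\mathcal G_t$-measurable. Use Lemma \ref{info}, the inequality $\exp(-\iota_t)\ge1-\iota_t$, and $(z_1-z_2)^2\ge z_1^2/2-z_2^2$. We obtain
\[
E|\gamma'u(t)-\rho(t)|^2\ge\frac12\int_{t-h}^t|f_S|^2ds-ch\,\iota_t-2hE\int_{t-h}^t\mu^2ds .
\]
Integrate over $t$ and use \eqref{track} and \eqref{budget}:
\[
\delta\ge c_1h-c_2h^2-c_2(h^2+h^{2k+2}/\varepsilon)(\delta+h).
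\]
If $k<\infty$, take $h=\eta\,\varepsilon^{1/(2k+2)}$ with a constant $\eta>0$ such that $2c_2\eta^{2k+2}\le c_1/4$. For small $\varepsilon$, either $\delta\ge h$ or $\delta\ge c_1h/2$. If $k=\infty$, the same alternative holds for a small fixed $h$. This proves (b). The last assertion follows from (a), (b) and $g(\varepsilon)\to g(0)$.
\end{proof}

\begin{corollary}\label{energy}
Suppose that $p<\infty$ and that a cut of order $p$ is active. For small $\delta>0$, every decentralized control with $J_0(u)\le V_0^c+\delta$ satisfies
\[
E\|u\|^2\ge c^{-1}\delta^{-(2p+1)} .
\]
Thus $V_0^d=V_0^c$, but no decentralized control attains this value, for any $Ex_0$ and $\bar H$.
\end{corollary}
\begin{proof}
Since $V_\varepsilon^c\ge V_0^c$, we have $g(\varepsilon)\le\delta+\varepsilon E\|u\|^2$. Choose $\varepsilon$ so that the lower bound in Theorem \ref{rate}(b) equals $2\delta$.
\end{proof}

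\subsection{The solvable irregular case}

Consider the condition
\begin{equation}\label{invisible}
QA^kB\ker R=HA^kB\ker R=\{0\}\qquad\text{for all }k\ge0 .
\end{equation}
For constant coefficients it holds in the setting of \cite{XZ}. There $H=0$, and the solvability condition supplies a symmetric solution $\bar P$, written $P+P_1$ in \cite{XZ}, of
\[
\dot{\bar P}+A'\bar P+\bar PA+Q=\bar PBR^\dagger B'\bar P,\qquad \bar PB\ker R=\{0\}.
\]
If $\bar P(t)x=0$ for all $t$, this equation gives $\bar PAx+Qx=0$. Multiplying by $x'$ yields $Qx=0$, and then $\bar PAx=0$. So the common kernel of the matrices $\bar P(t)$ is $A$-invariant, lies in $\ker Q$ and contains $B\ker R$. This proves \eqref{invisible}.

\begin{theorem}\label{linear}
Suppose that \eqref{invisible} holds, that $R$ is block diagonal with respect to the stations, and that $p<\infty$. Then $g^{lin}(\varepsilon)\le c\,\varepsilon^{1/(2p+2)}$ for small $\varepsilon$. If moreover a cut of order $p$ is active, then
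\[
c^{-1}\varepsilon^{1/(2p+2)}\le g(\varepsilon)\le g^{lin}(\varepsilon)\le c\,\varepsilon^{1/(2p+2)} .
\]
\end{theorem}
\begin{proof}
By Theorem \ref{rate}(b), only the upper bound needs proof. For small $h$ we construct a linear decentralized control with
\begin{equation}\label{goal}
J_0(u)\le V_0^c+ch,\qquad E\|u\|^2\le ch^{-2p-1}.
\end{equation}
The choice $h=\varepsilon^{1/(2p+2)}$ then gives the theorem.

By \eqref{invisible}, $\Gamma$ vanishes on inputs with values in $\ker R$. Hence $V_0^c$ is attained by the regular LQG controller for inputs in $\operatorname{Range}(R)$. Write this controller as $u^*=\mathcal Ky$, where $\mathcal K$ has the form \eqref{parts}. The hypotheses also give $\mathcal A_S^k=\sum_{i\in S}\mathcal A_{\{i\}}^k$. So each step of the spreading can be performed by a single sender.

Sending only successive increments of $y_i$ would accumulate transmission errors. We send dyadic partial sums instead, as in Fenwick's data structure \cite{Fen}, and give the longer sums more time. For $l\ge1$ let $2^{\kappa(l)}$ be the largest power of two dividing $l$. Define
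\[
h_0=h,\qquad h_l=2^{\kappa(l)/3}h,\qquad a_l=2^{\kappa(l)/6}h^{-1/2},\qquad t_0=0,\qquad t_{l+1}=t_l+h_l .
\]
Only indices $l\le T/h$ occur, and at most $2^{-\kappa}T/h$ of them have $\kappa(l)=\kappa$. Therefore $\sum_lh_l^2\le ch$.

In each interval $[t_l,t_{l+1}]\subseteq[0,T]$ with $l\ge1$, station $i$ broadcasts the components of $y_i(t_l)-y_i(t_{l-2^{\kappa(l)}})$. We use $r(N-1)$ equal slots as before. In a slot, the sender multiplies its copy of the number by $a_l\chi$. The receiver $j$ takes $a_l^{-1}\int(C_jx^\chi)'dy_j$ as its copy. The sample $y(t_l)$ is a sum of messages with distinct values of $\kappa$, and station $j$ estimates it by the sum of its copies. On $[t_l,t_{l+1})$ let $\check y^j$ be its estimate of $y(t_{l-1})$, with $\check y^j=0$ for $l\le1$. The control is $u=\bar u+u^f$, where $u^f$ is the sum of the pulses and $\bar u_j=(\mathcal K\check y^j)_j$. This is a finite linear recursion, so all second moments are finite.

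Put $\bar y=y^0+\mathcal ICx^{\bar u}$ and $U^2=1+E\|\bar u\|^2$. By Lemma \ref{pulse}, $y(t_l)=\bar y(t_l)$. One transmission adds the error $a_l^{-1}\int(C_jx^\chi)'d\bar y_j$, whose root mean square is at most $cU/a_l$ by \eqref{iso}. The estimate of each sample therefore has root mean square error at most $cU\sqrt h\sum_\kappa2^{-\kappa/6}$. On $[t_l,t_{l+1})$ we also have $E|\bar y(t)-\bar y(t_{l-1})|^2\le cU^2(h_{l-1}+h_l)$. Thus $E\|\check y^j-\bar y\|^2\le chU^2$.

The Volterra operator $\mathcal Tu=\mathcal K\mathcal ICx^u$ satisfies $(I-\mathcal T)(\bar u-u^*)=\bar u-\mathcal K\bar y$. Hence $E\|\bar u-u^*\|^2\le chU^2$. For small $h$ this implies $U\le c$. Since $\Gamma u^f=0$, we obtain
\[
J_0(u)-V_0^c=E\|\Gamma(\bar u-u^*)\|^2\le ch .
\]
Finally, the intervals $(t_{l-2^\kappa},t_l)$ with $\kappa(l)=\kappa$ are disjoint for each $\kappa$. Therefore
\[
E\|u^f\|^2\le c\sum_lh_l^{-2p}\big[1+a_l^2(t_l-t_{l-2^{\kappa(l)}})\big]
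\le ch^{-2p-1}\Big(1+\sum_{\kappa\ge0}2^{\kappa(1-2p)/3}\Big).
\]
The series converges because $p\ge1$. This proves \eqref{goal}.
\end{proof}

\begin{remark}
Every order $p\ge1$ occurs. Let $u_i=(a_i,b_i)$ for $i=1,2$, take zero initial conditions, and set
\[
d\xi=(a_1+a_2)\,dt+dw,\qquad \theta_i^{(p)}=b_i,\qquad dy_i=(\xi+\theta_{3-i})\,dt+dv_i .
\]
Use the cost $E\int_0^T(\xi^2+a_1^2+a_2^2)\,dt$. Both cuts have order $p$. Both are active, since the expression in \eqref{active} is the product of the scalar control and filtering Riccati solutions for $\xi$. Hence $g(\varepsilon)$ has exact order $\varepsilon^{1/(2p+2)}$.
\end{remark}

\subsection{An exact criterion for zero price}

We now allow $p=\infty$ and assume nothing about active cuts. We also do not assume that $V_0^c$ is attained.

The controls $u^\varepsilon$ form a minimizing family for $J_0$. By the projection theorem, $\Gamma u^\varepsilon$ converges in $L^2(\Omega;\mathcal H)$ to some $\zeta$, and $J_0(u)-V_0^c=E\|\Gamma u-\zeta\|^2$ for every centralized $u$. Write $u^\varepsilon(t)=\int_0^tk_\varepsilon(t,s)\,dy^0(s)$, with $k_\varepsilon(t,s)=0$ for $t<s$. By \eqref{iso},
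\[
\zeta=\sum_i\int_0^T\Phi_i(s)\,dy_i^0(s),\qquad
[\Phi_1(s)\ \cdots\ \Phi_N(s)]=\lim_{\varepsilon\downarrow0}\Gamma k_\varepsilon(\cdot,s)\quad\text{in }L^2(ds).
\]
So $\Phi$ is determined by the two centralized Riccati equations. The columns of $\Phi(s)$ lie in $\mathcal H$, and their function components vanish before time $s$.

Let $\mathcal U_i(s)$ be the space of deterministic $L^2$ inputs that satisfy $u=u_{S_i}$ and vanish on $[0,s]$. Define
\[
\Lambda_iu=\Gamma u+\sum_{j\notin S_i}\int_0^T\Phi_j(t)C_jx^u(t)\,dt,\qquad
\Delta_i=\int_0^T\inf_\psi\|\Phi_i(s)-\Lambda_i\psi\|^2ds,
\]
where the columns of $\psi$ range over $\mathcal U_i(s)$. Let $\Pi_i(s)$ be the orthogonal projection onto $(\Lambda_i\mathcal U_i(s))^\perp$. Then the integrand of $\Delta_i$ equals $\|\Pi_i(s)\Phi_i(s)\|^2$. These projections increase with $s$, so they are strongly continuous outside a countable set. If $S_i$ is the full set, then $\Delta_i=0$ by the definition of $\Phi$.

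\begin{theorem}\label{criterion}
For arbitrary $Q,R,H,\bar H\ge0$, the following are equivalent:

(i) $g(0)=0$;\qquad (ii) $g^{lin}(0)=0$;\qquad (iii) $\Delta_1=\dots=\Delta_N=0$.

Moreover, if $S_i$ is a cut and $X_i$ is its operator from Lemma \ref{factor}, with operator norm $\mu_i$, then
\begin{equation}\label{gap}
g(0)\ge\exp\big(-4\mu_i^2J_0(0)\big)\,\Delta_i .
\end{equation}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

``Necessity.'' We prove \eqref{gap}, which shows that (i) implies (iii). Let $S=S_i$ be a cut. It suffices to consider decentralized $u$ with $J_0(u)\le J_0(0)$, and then $E\|\Gamma u\|^2\le4J_0(0)$. We have
\[
\Gamma u-\zeta=\Lambda_iu-\int_0^T\Phi_{S^c}\,dy_{S^c}-\int_0^T\Phi_S\,dy_S^0 .
\]
Fix $a<T$ and a vector $e$ in the range of $\Pi_i(a)$. The number $\langle e,\Lambda_iu\rangle$ depends only on $u_{S^c}$ and on $u$ before time $a$. Thus, in the notation of Lemma \ref{info} for $[a,T]$,
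\[
\langle e,\Gamma u-\zeta\rangle=\xi-\int_a^T\langle e,\Phi_S(s)\rangle\,dv_S(s)
\]
with $\xi$ measurable for $\mathcal G_T$. By \eqref{trans} and Lemma \ref{factor}, we can take $\beta=X_iZu$ in Lemma \ref{info}. Consequently
\[
E\langle e,\Gamma u-\zeta\rangle^2\ge\exp\big(-4\mu_i^2J_0(0)\big)\int_a^T|\langle e,\Phi_i(s)\rangle|^2ds .
\]
Take a partition $0=t_0<t_1<\cdots$ of $[0,T)$ and put $\Pi_i(t_{-1})=0$. Apply the last bound with $a=t_l$ to an orthonormal basis of the range of $\Pi_i(t_l)-\Pi_i(t_{l-1})$. Sum over the basis and over $l$. Bessel's inequality gives
\[
J_0(u)-V_0^c\ge\exp\big(-4\mu_i^2J_0(0)\big)\int_0^T\|\Pi_i(\underline s)\Phi_i(s)\|^2ds,
\]
where $\underline s$ is the last partition point not exceeding $s$. Letting the mesh tend to zero proves \eqref{gap}.

``Sufficiency.'' Assume (iii), and fix $\delta\in(0,1)$.

\emph{Step 1: sampled kernels.} Take a uniform grid $t_l=lh$ of $[0,T]$ and put $I_l=(t_l,t_{l+1}-h^2)$. Consider the step function that equals $I-\Pi_i(t_{l+1})$ times the mean of $\Phi_i$ over $[t_l,t_{l+1}]$ on $I_l$, and is zero in the gaps. As $h\downarrow0$ it converges in $L^2$ to $(I-\Pi_i)\Phi_i=\Phi_i$. So for small $h$ there are kernels $\psi_i(s)$ that vanish in the gaps, are constant on each $I_l$ with columns in $\mathcal U_i(t_{l+1})$, and satisfy
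\begin{equation}\label{approx}
\int_0^T\|\Lambda_i\psi_i(s)-\Phi_i(s)\|^2ds\le\delta .
\end{equation}
Suppose that $S_i$ is a cut and $\psi\in\mathcal U_i(0)$. By Lemma \ref{factor}, the function component of $\Lambda_i\psi$ is $(I+\mathcal V_i)Z\psi$, where $\mathcal V_i$ is $X_i$ followed by integration against the function component of $\Phi_{S_i^c}$. This operator is causal and Hilbert--Schmidt, so $I+\mathcal V_i$ is invertible. Hence
\begin{equation}\label{leak}
\|C_{S_i^c}x^\psi\|=\|X_iZ\psi\|\le c\|\Lambda_i\psi\| .
\end{equation}

\emph{Step 2: a control with shared samples.} Define recursively over the grid
\[
u=\sum_iu^{[i]},\qquad u^{[i]}=\int_0^T\psi_i(s)\,d\eta_i(s),\qquad
d\eta_j=dy_j^0+\sum_{i:\,j\notin S_i}C_jx^{u^{[i]}}dt .
\]
The definition of $\Lambda_i$ gives
\begin{equation}\label{residual}
\Gamma u-\zeta=\sum_i\int_0^T(\Lambda_i\psi_i-\Phi_i)\,d\eta_i .
\end{equation}
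Write $d\eta=dy^0+b\,dt$. Then $b(t)=\int_0^tW(t,s)\,d\eta(s)$ for a deterministic kernel $W$. By \eqref{approx} and \eqref{leak}, $\|W\|\le c$ uniformly in $\delta$ and $h$. From \eqref{iso},
\[
E|b(t)|^2\le c\|W(t,\cdot)\|^2\Big(1+\int_0^tE|b(s)|^2ds\Big).
\]
Gronwall's inequality gives $E\|b\|^2\le c$. By \eqref{iso}, \eqref{approx} and \eqref{residual}, $J_0(u)-V_0^c\le c\delta$.

We also have $d\eta_j=dy_j-\sum_{i:\,j\in S_i}C_jx^{u^{[i]}}dt$. By induction and \eqref{trans}, $\int_{I_l}d\eta_j$ is a linear function of the samples $\int_{I_{l'}}dy_i$ with $l'\le l$ and $j\in S_i$. Using \eqref{trans} again, we can write
\begin{equation}\label{samples}
u=\sum_\alpha\phi_\alpha z_\alpha .
\end{equation}
Here each $z_\alpha$ is a component of some $\int_{I_l}dy_i$, and the corresponding $\phi_\alpha$ belongs to $\mathcal U_i(t_{l+1})$.

\emph{Step 3: delivery of the samples.} Keep the $\phi_\alpha$ fixed. In the gap after $I_l$, pass $z_\alpha$ along the spreading from $i$ to $S_i$, using a separate slot $\sigma$ for every transmission. The stations already informed apply their blocks of $\chi_\sigma/\vartheta_\sigma$, each multiplied by its own copy of $z_\alpha$. Here $\chi_\sigma$ is a pulse and $\vartheta_\sigma>0$. The new station $j$ takes $\vartheta_\sigma\int\varphi_\sigma'dy_j$ as its copy, where $\varphi_\sigma=C_jx^{\chi_\sigma}$. Let $e_\sigma$ be the error of this copy. Every station uses its own copies in \eqref{samples}.

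This defines a linear decentralized control $\tilde u$. With $z_\alpha$ now denoting the samples in the new closed loop,
\[
\tilde u=\bar u+\sum_\sigma\vartheta_\sigma^{-1}\chi_\sigma z_{\alpha(\sigma)},\qquad
\bar u=\sum_\alpha\phi_\alpha z_\alpha+\sum_\sigma\omega_\sigma e_\sigma .
\]
The deterministic input $\omega_\sigma$ is block $j$ of the sum of $\phi_\alpha$ and the scaled pulses that carry $z_\alpha$ \emph{after} slot $\sigma$. Complete pulses have no effect outside their own slots. So $z_\alpha$ is a component of $\int_{I_l}(dy_i^0+C_ix^{\bar u}dt)$, and
\[
e_\sigma=\vartheta_\sigma\int\varphi_\sigma'(dy_j^0+C_jx^{\bar u}dt).
\]

Given $\vartheta>0$, choose the parameters backward in time. In slot $\sigma$, first choose $\vartheta_\sigma$ with $\vartheta_\sigma\|\omega_\sigma\|\le\vartheta$. Then use Lemma \ref{pulse} to make the pulse so short that $\|\Gamma\chi_\sigma\|\le\vartheta\vartheta_\sigma$. By \eqref{iso}, the total error $e=\sum_\sigma\omega_\sigma e_\sigma$ satisfies
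\[
E\|e\|^2\le c'\vartheta^2(1+E\|\bar u\|^2),
\]
with $c'$ independent of $\vartheta$. Moreover $\bar u-u=(I-\mathcal T_1)^{-1}e$, where $\mathcal T_1$ maps an input to its contribution to \eqref{samples} through the samples. This fixed bounded operator is nilpotent, since each application moves the start of the support to a later grid point.

Thus $\bar u\to u$ in mean square as $\vartheta\downarrow0$. The samples remain bounded in mean square, so $\Gamma\tilde u\to\Gamma u$. It follows that $g^{lin}(0)\le c\delta$. As $\delta$ was arbitrary, (ii) holds.
\end{proof}

\begin{remark}
We return to example \eqref{ex}. For every $k\ge1$, $\mathcal A_{\{i\}}^k$ is the velocity axis of mass $i$. With velocity sensors $p=1$, so $g(0)=0$ and $g(\varepsilon)=O(\varepsilon^{1/4}\log(1/\varepsilon))$.

With position sensors $S_i=\{i\}$. The centralized problem splits into two independent problems, and the position components of $\zeta$ are $-E[\xi_i^0(t)|\mathcal Y_t^0]$, which do not vanish. Hence $\Phi_1\ne0$ lies in the $\xi_2$-component of $\mathcal H$, whereas $\Phi_2$ and $\Lambda_1\mathcal U_1(s)$ lie in the $\xi_1$-component. So $\Delta_1>0$, and no nonlinear law can close the gap.
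\end{remark}

\section{Conclusions}

For time-invariant Gaussian systems on a finite horizon with independent nondegenerate sensor noises, a singular control weight can allow separate stations to approach the cost of the centralized, separated design. Theorem \ref{criterion} decides when this happens, for all positive semi-definite weights. When $p$ is finite and a cut of order $p$ is active, the price of decentralization has the exponent $1/(2p+2)$ among all decentralized laws. Under \eqref{invisible} with block diagonal $R$, linear laws then achieve this order up to a constant.

Two questions remain open. We do not know whether the logarithm in Theorem \ref{rate}(a) is ever necessary. We also have not determined the exact exponent when no cut of largest order is active, which includes the case $R=0$.

\end{document}
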